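\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Areas Determine the Best Information Rate for Sounding a Gaussian Radar Target, up to a Constant Power Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian WSSUS radar target with integrable scattering function $C$ is sounded by a waveform of bandwidth $W$ and energy at most $TW$, and the echo is recorded for a time $T$ in white noise. We determine the largest mutual information between target and echo, per unit of $TW$ as $T,W\to\infty$, up to an absolute constant factor in power. The answer is an explicit functional $\Phi(C)$ that involves only the areas of the level sets of $C$. No waveform exceeds the rate $\Phi(C)$, and one family of waveforms, independent of the target, achieves at least $\Phi(\kappa C)$ for every $C$. The support may be irregular, unbounded or overspread. As a consequence, a receiver that knows $C$ can estimate the target itself with an asymptotic mean-square error that vanishes at high power if and only if $\{C>0\}$ has area at most one. The waveforms come from a random construction, and the constant $\kappa=e^{-33}$ is not optimized.
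\end{abstract}

\section{Introduction}\label{sec:intro}
A radar that sends a waveform $x$ toward a target spread in range and velocity receives
\begin{equation}\label{eq:echo}
y(t)=\int_{\R^2}\eta(z)\,\pi(z)x(t)\dd z+\mathsf{n}(t),\qquad
\pi(z)x(t)=e^{2\pi i\gamma t}x(t-\tau),\quad z=(\tau,\gamma).
\end{equation}
Here $\mathsf n$ is proper complex white Gaussian noise of unit spectral density. The \emph{spreading function} $\eta$ is an independent, centered, proper Gaussian field. We assume wide-sense stationary uncorrelated scattering (WSSUS), that is,
\[
\E\,\eta(z)\overline{\eta(z')}=C(z)\,\delta(z-z').
\]
The \emph{scattering function} $C$ may be any nonnegative integrable function. We write $A=|\{C>0\}|\in[0,\infty]$ for the area that it occupies.

Oktay, Pfander and Zheltov \cite{OPZ11} argued that such targets should be classified by their area, whatever their shape. They reconstructed $C$ from the statistics of the echo when its support is compact and has area less than one. Their sounding signal has infinite energy, and their error bound contains the norm of an inverse Gabor matrix, which depends on the shape and is not estimated. Pfander and Zheltov \cite{PZ15} later showed that every $C$ of bounded support can be identified. Area is therefore no obstacle to finding $C$. The spread conditions of Kailath \cite{Kai62} and Bello \cite{Bel69} concern a harder task, which is to measure $\eta$ itself. We ask how much of $\eta$ one noisy echo can reveal, and whether the answer depends on shape.

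For deterministic operators, stable identification is possible on compact supports of area less than one and impossible on open supports of larger area than one \cite{KP05,PW06}. The delta train used there is fitted to the support. Its success rests on the nonvanishing of Gabor determinants \cite{LPW05,Mal15}, which gives no bound on the stability constant. The bound of Pfander and Rauhut \cite[Theorem 3.1]{PR10} is independent of shape, but it allows only about $J/\log J$ cells of area $1/J$, so the admissible area shrinks as the grid is refined. There are also unbounded sets of arbitrarily small area to which the periodic delta train method does not apply \cite[Remark 2.9]{PW16}. On the information side, Bell \cite{Bel93} found the best waveform for a time-invariant Gaussian target, and Doppler spread at a given range is treated in \cite{SXZT20}. For channels spread in both variables, the information bounds of \cite{DSBS10} use an approximate diagonalization that requires a very small spread.

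Let $\XX_{T,W}$ be the set of $x\in L^2(\R)$ with $\supp\hat x\subseteq[0,W]$ and $\|x\|^2\le TW$. Let $I(x,C)$ be the mutual information, in nats, between $\eta$ and the restriction of $y$ to $[0,T]$. Multiplying the transmitted power by $\rho$ amounts to replacing $C$ by $\rho C$. Define
\begin{equation}\label{eq:Phi}
\Phi(C)=\int_{\{C>\ell\}}\log(1+C)\dd z+\bigl(1-|\{C>\ell\}|\bigr)\log(1+\ell),
\end{equation}
where $\ell=0$ if $A\le1$, and otherwise $\ell>0$ is the unique solution of $\int\min(1,C/\ell)\dd z=1$. In words, the scatterers above the level $\ell$ are counted individually, and the remaining power is spread evenly over what is left of a unit area.

\begin{theorem}\label{thm:main}
Let $\kappa=e^{-33}$. There are waveforms $x_{T,W}\in\XX_{T,W}$, depending only on $T$ and $W$, such that for every nonnegative $C\in L^1(\R^2)$,
\[
\Phi(\kappa C)\le\liminf_{T,W\to\infty}\frac{I(x_{T,W},C)}{TW}
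\le\limsup_{T,W\to\infty}\ \sup_{x\in\XX_{T,W}}\frac{I(x,C)}{TW}\le\Phi(C).
\]
\end{theorem}

Rearranging the scatterers in any area-preserving way thus costs at most a fixed factor in power, and so does not knowing $C$ at the transmitter. The two bounds differ by at most $33\min(1,A)$ nats at every power, while $\Phi(\rho C)/\log\rho\to\min(1,A)$. The theorem does not say how large $T$ and $W$ must be, and no uniformity in $C$ is claimed for that.

The functional $\Phi$ is the continuous analogue of the sum capacity that Viswanath and Anantharam \cite{VA99} found for a multiple access channel in which each user's signature is chosen freely. In radar all the signatures $\pi(z)x$ are shifts of one waveform, and the theorem says that this constraint costs only a constant. The heart of the proof is a lower bound on a determinant that is uniform over all shapes, up to and including the critical area one. The critical case cannot be avoided by leaving a margin, because discarding an area $\delta$ costs about $\delta\log\rho$ nats.

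Section~\ref{sec:overview} reviews the model. Section~\ref{sec:information} constructs the waveforms and proves Theorem~\ref{thm:main}. In Section~\ref{sec:estimation} we deduce that, for known $C$, the condition $A\le1$ is necessary and sufficient for mean-square recovery of the target at high power. Section~\ref{sec:conclusion} concludes.

\section{Overview of the sounding model}\label{sec:overview}
Put $N=TW$, and let $\chi$ be multiplication by $\one_{[0,T]}$. Limits in $T,W$ mean $\min(T,W)\to\infty$. We write $u\otimes u$ for the operator $g\mapsto\langle g,u\rangle u$. With $[z,z']=\tau\gamma'-\gamma\tau'$, the shifts satisfy
\begin{equation}\label{eq:comm}
\pi(z)\pi(z')=e^{-2\pi i[z,z']}\pi(z')\pi(z),
\end{equation}
and both sides are unimodular multiples of $\pi(z+z')$.

The noiseless echo has covariance $K_{x,C}=\int C(z)\,\pi(z)x\otimes\pi(z)x\dd z$. The usual formula for Gaussian mutual information reads
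\[
I(x,C)=\LL(\chi K_{x,C}\chi),\qquad \LL(K)=\log\det(1+K).
\]

We use some standard facts about positive trace class operators, for which see \cite{Bha97}. The functional $\LL$ is increasing and concave, and $\LL(PKP)\le\LL(K)$ for an orthogonal projection $P$. If $\psi$ is Lipschitz and $\psi(0)=0$, then
\begin{equation}\label{eq:lip}
|\tr\psi(K)-\tr\psi(K')|\le\operatorname{Lip}(\psi)\|K-K'\|_1 .
\end{equation}
If $\psi$ is also nonnegative and concave, Rotfel'd's inequality says that $\tr\psi(K+K')\le\tr\psi(K)+\tr\psi(K')$. Trace norms will be estimated by
\begin{equation}\label{eq:rankone}
\|u\otimes u-v\otimes v\|_1\le\|u-v\|\,(\|u\|+\|v\|).
\end{equation}
By \eqref{eq:lip}, the map $C\mapsto I(x,C)/N$ is $1$-Lipschitz in $L^1$ for each $x\in\XX_{T,W}$.

The functional $\Phi$ has a dual description. For $s\ge0$ put
\[
\beta_s=\log(1+s)-\frac{s}{1+s},\qquad
\psi_s(t)=\begin{cases}t/(1+s),&0\le t\le s,\\ \log(1+t)-\beta_s,&t\ge s.\end{cases}
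\]
The function $\psi_s$ is increasing, concave and $1$-Lipschitz, and $\log(1+t)\le\beta_s+\psi_s(t)$. The derivative of $\beta_s+\int\psi_s(C)$ with respect to $s$ is $(s-\int\min(C,s))/(1+s)^2$. The minimum is therefore at $s=\ell$, and evaluating it gives
\begin{equation}\label{eq:dual}
\Phi(C)=\min_{s\ge0}\Bigl(\beta_s+\int\psi_s(C)\dd z\Bigr).
\end{equation}
In particular, $\Phi$ is $1$-Lipschitz in $L^1$ and $\Phi(C)\le\int\log(1+C)$.

A \emph{step function} is a finite sum $\sum_kh_k\one_{Q_k}$ with $h_k>0$ and disjoint bounded open axis-parallel rectangles $Q_k$. Step functions are dense among scattering functions.

\section{Information about the target}\label{sec:information}
The upper bound comes from counting dimensions twice, once for the echo of each patch of the target and once for the whole echo.

\begin{lemma}\label{lem:dim}
Let $Q$ be a bounded open axis-parallel rectangle and $\eps>0$. For all large $T,W$ and every $x\in\XX_{T,W}$ there are subspaces $E_Q$ and $E$ of $L^2[0,T]$ with
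\[
\dim E_Q\le(1+\eps)N|Q|,\qquad \dim E\le(1+\eps)N,
\]
such that $\chi\pi(z)x$ is within $\eps\sqrt N$ of each of them for all $z\in Q$.
\end{lemma}
\begin{proof}
The vectors $f(z)=\chi\pi(z)x$ have norm at most $\sqrt N$, and
\begin{equation}\label{eq:band}
\langle f(z),g\rangle=\int_0^T\!\!\int_0^W\hat x(\omega)\overline{g(t)}e^{2\pi i\omega t}\,e^{2\pi i(\gamma t-\tau\omega)}\dd\omega\dd t .
\end{equation}
Thus $f$ is bandlimited as a function of $z$. Let $T'=(1+\delta)T$ and $W'=(1+\delta)W$, where $\delta>0$ and $(1+\delta)^2<1+\eps$. The sampling theorem with oversampling gives
\[
f(\tau,\gamma)=\sum_{j,k\in\Z}f(j/W',k/T')\,\varphi(W'\tau-j,\,T'\gamma-k),
\]
with a Schwartz function $\varphi$ depending only on $\delta$. For a suitable $R=R(\delta,\eps)$, keeping only the terms with $|W'\tau-j|\le R$ and $|T'\gamma-k|\le R$ causes an error of at most $\eps\sqrt N$. As $z$ ranges over $Q$, these terms involve $(1+o(1))T'W'|Q|$ samples. Let $E_Q$ be their span.

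For $z\in Q$, the spectrum of $\pi(z)x$ lies in a fixed interval of length $W+O(1)$. Let $\Pi_0$ be the projection onto this band. By the time-bandwidth theorem \cite{LP62,Lan67}, the operator $\chi\Pi_0$ has at most $(1+o(1))N$ singular values greater than $\eps$. Let $E$ be the span of the corresponding left singular vectors.
\end{proof}

\begin{lemma}\label{lem:upper}
For every scattering function $C$, $\ \limsup\sup_{x\in\XX_{T,W}}I(x,C)/N\le\Phi(C)$.
\end{lemma}
\begin{proof}
By continuity we may take a step function $C=\sum_kh_k\one_{Q_k}$. Let $P_k$ project onto $E_{Q_k}$. Let $P$ project onto the space $E$ that belongs to a rectangle containing all the $Q_k$. Put $K_k=PP_kK_{x,\one_{Q_k}}P_kP$ and $K=\sum_kh_kK_k$. By \eqref{eq:rankone},
\[
\|\chi K_{x,C}\chi-K\|_1\le4\eps N\|C\|_1 .
\]
The rank and the trace of $K_k$ are both at most $(1+\eps)N|Q_k|$. The inequalities of Rotfel'd and Jensen now give, for every $s\geq0$,
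\[
\LL(K)\le\beta_s\rank K+\sum_k\tr\psi_s(h_kK_k)\le(1+\eps)N\Bigl(\beta_s+\sum_k|Q_k|\psi_s(h_k)\Bigr).
\]
Apply \eqref{eq:lip} and \eqref{eq:dual}, and let $\eps\to0$.
\end{proof}

For the lower bound we first build a random signal of infinite energy. Let $\Lambda\subset\R^2$ be a lattice of covolume one. We identify the torus $\TT=\R^2/\Lambda$ with a fundamental parallelogram, which has area one. Its characters are $p\mapsto e^{2\pi i[\lambda,p]}$, $\lambda\in\Lambda$.

Write $\Lambda=M\Z^2$ with $M\in SL_2(\R)$, and let $\Delta_\Lambda$ be the image of the delta train $\sum_k\delta_k$ under a metaplectic operator of $M$. We need two of its properties, which follow from the case $\Lambda=\Z^2$ \cite{Fol89}. First, $\pi(\lambda)\Delta_\Lambda$ is a unimodular multiple of $\Delta_\Lambda$ for each $\lambda\in\Lambda$. Second, the Zak transform
\[
Zg(u)=\langle g,\pi(u)\Delta_\Lambda\rangle,\qquad u\in\TT,
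\]
extends to a unitary map of $L^2(\R)$ onto $L^2(\TT)$.

Draw $\Lambda$ from the invariant probability measure on $SL_2(\R)/SL_2(\Z)$. Given $\Lambda$, draw $p_1,p_2,\dots$ uniformly from $\TT$ and $\theta_1,\theta_2,\dots$ uniformly from $[0,1)$, all independently. Set
\begin{equation}\label{eq:X}
X=\sum_{j\ge1}r_je^{2\pi i\theta_j}\pi(p_j)\Delta_\Lambda,\qquad r_j^2=\frac4{j(j+1)(j+2)} .
\end{equation}
Given $\Lambda$, the signal $\pi(z)X$ has the same law as $X$, and likewise for the partial sums. Since $\sum r_j^2=1$, we have $\E|\langle X,g\rangle|^2=\|g\|^2$. Hence $RX$ is a well-defined centered random element of $L^2(\R)$ for every Hilbert--Schmidt operator $R$, with
\begin{equation}\label{eq:white}
\E\|RX\|^2=\|R\|_{\HS}^2 .
\end{equation}
For an orthogonal projection $P$ of finite rank, define
\[
K^P_{X,C}=\int C(z)\,P\pi(z)X\otimes P\pi(z)X\dd z,\qquad \II_P(C)=\E\,\LL(K^P_{X,C}).
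\]
Our aim is to show that $\II_P(C)\ge\Phi(\kappa C)\rank P$.

Fix a bounded open set $S$ of area $\alpha\in(0,1]$. For $v\in\TT$ let
\[
\Lambda_v=\{\lambda\in\Lambda:v+\lambda\in S\},\qquad n(v)=\#\Lambda_v .
\]
Thus $n(v)$ counts the points of $S$ that a single train aliases to $v$. For each $\Lambda$, the function $n$ is bounded and $\int_\TT n=\alpha$. The next lemma is where the shape of $S$ disappears. Its first identity is known \cite{Ath14,EMV13}. We need one more logarithm.

\begin{lemma}\label{lem:lattice}
We have $\E\int_\TT n(n-1)\dd v=\alpha^2$ and $\E\int_\TT n(n-1)\log n\dd v\le3\alpha$.
\end{lemma}
\begin{proof}
For $w\ne0$, let $w^*$ be the vector perpendicular to $w$ with $[w,w^*]=1$. Put $\Lambda_{w,s}=\Z w+\Z(w^*+sw)$. The unfolding identity behind Siegel's mean value theorem \cite{Sie45} states that, for measurable $G\ge0$,
\[
\E\sum_{w\in\Lambda\text{ primitive}}G(w,\Lambda)=\frac1{\zeta(2)}\int_{\R^2}\int_0^1G(w,\Lambda_{w,s})\dd s\dd w .
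\]
Each nonzero lattice vector is uniquely $qw$, with $q\ge1$ an integer and $w$ primitive. For $\varphi\ge0$ it follows that
\begin{equation}\label{eq:unfold}
\E\int_\TT n(n-1)\varphi(n)\dd v=\frac1{\zeta(2)}\sum_{q\ge1}\int\varphi(\tilde n)\dd\mu_q ,
\end{equation}
where
\[
\dd\mu_q=\one_S(z)\one_S(z+qw)\dd s\dd w\dd z,\qquad
\tilde n=\sum_{j,k\in\Z}\one_S\bigl(z+(j+ks)w+kw^*\bigr).
\]
The mass of $\mu_q$ is $\alpha^2/q^2$, so $\varphi=1$ gives the first claim.

We next estimate $\int\tilde n\dd\mu_q$. The terms with $k=0$ contribute at most
\[
\sum_{j\in\Z}\frac{\alpha^2}{\max(q,|j|)^2}\le\frac{5\alpha^2}q .
\]
For the others, define
\[
\nu(a)=\int_{\R^2}\int_{\R^2}\int_\R\one_S(z)\one_S(z+u)\one_S(z+tu+au^*)\dd t\dd u\dd z .
\]
For fixed $k\ne0$, the sum over $j$ and the integral over $s$ combine into an integral over the line $z+\R w+kw^*$. The substitution $u=qw$ then shows that this $k$ contributes $\nu(kq)/q$.

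The function $\nu$ is the density of the image of Lebesgue measure on $S^3$ under
\[
[z_2-z_1,z_3-z_1]=\gamma_1(\tau_3-\tau_2)+\gamma_2(\tau_1-\tau_3)+\gamma_3(\tau_2-\tau_1).
\]
In particular $\hat\nu(0)=\alpha^3$. For $\xi\ne0$ let
\[
H(s,s')=\int\one_S(s+s',\gamma)e^{-2\pi i\xi\gamma(s-s')}\dd\gamma .
\]
By Plancherel's theorem, $\|H\|_2^2=\alpha/(2|\xi|)$. Substitute $\tau_1=s_2+s_3$, $\tau_2=s_3+s_1$ and $\tau_3=s_1+s_2$, with Jacobian $2$. By Cauchy--Schwarz,
\[
|\hat\nu(\xi)|=2\Bigl|\int_{\R^3}H(s_2,s_3)H(s_3,s_1)H(s_1,s_2)\dd s\Bigr|\le2\|H\|_2^3=\frac{1}{\sqrt2}\Bigl(\frac\alpha{|\xi|}\Bigr)^{3/2}.
\]
(This is the familiar Hilbert--Schmidt estimate of the Weyl calculus.) The periodization $\sum_{k\in\Z}\nu(a+k)$ therefore has summable Fourier coefficients, and for almost every $a$ it is at most
\[
\alpha^3+\sqrt2\,\zeta(3/2)\alpha^{3/2}\le5\alpha^{3/2}.
\]
Because $S$ is open, Fatou's lemma shows that the periodization is lower semicontinuous. The bound thus holds everywhere, and in particular at $a=0$.

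Altogether $\int\tilde n\dd\mu_q\le10\alpha^{3/2}/q$, so the mean of $\tilde n$ under the normalized $\mu_q$ is at most $10q\alpha^{-1/2}$. Jensen's inequality in \eqref{eq:unfold} gives
\[
\E\int_\TT n(n-1)\log n\dd v\le\frac{\alpha^2}{\zeta(2)}\sum_{q\ge1}\frac{\log(10q\alpha^{-1/2})}{q^2}
\le\alpha^2\Bigl(2.9+\tfrac12\log\tfrac1\alpha\Bigr)\le3\alpha .\qedhere
\]
\end{proof}

The $j$-th train in \eqref{eq:X} carries the $n(v)$ scatterers over $v$ to the point $v+p_j$ of the Zak transform of the echo. To separate them, we reserve $n(v)$ such points for each $v$ by a greedy rule. Start with the demand $n_0=n$ and the free set $F_0=\TT$. For $j\ge1$ put
\begin{gather*}
M_j=\{v\in\TT:n_{j-1}(v)>0,\ v+p_j\in F_{j-1}\},\\
n_j=n_{j-1}-\one_{M_j},\qquad F_j=F_{j-1}\setminus(M_j+p_j).
\end{gather*}
If $v\in M_j$, we say that $v+p_j$ is \emph{assigned} to $v$ with index $j$. No point is assigned twice. Let $R(v)=\{j:v\in M_j\}$. We say that $v$ is \emph{served} by step $J$ if $n_J(v)=0$. In that case
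\[
V(v)=\bigl(r_je^{2\pi i[\lambda,p_j]}\bigr)_{\lambda\in\Lambda_v,\ j\in R(v)}
\]
is a square matrix. An empty determinant is taken to be $1$.

The greedy rule is a continuous version of the lowest-index monomial by which Lawrence, Pfander and Walnut \cite{LPW05} showed that Gabor determinants do not vanish. The use of several shifted trains to undo aliasing also appears in \cite{JKM24}. Taking the shifts at random makes the argument quantitative, as we now show.

\begin{lemma}\label{lem:cost}
With probability one, almost every $v\in\TT$ is eventually served, and
\[
\E\int_\TT\log_+\frac1{|\det V(v)|^2}\dd v\le32\alpha .
\]
\end{lemma}
\begin{proof}
Let $d_j=\int n_j$, $b_j=|F_j|$ and $m_2=\int n^2$. Then
\[
|M_j|=d_{j-1}-d_j=b_{j-1}-b_j,\qquad b_j=1-\alpha+d_j\ge d_j/\alpha .
\]
By Cauchy--Schwarz, $|\{n_j>0\}|\ge d_j^2/m_2$. Given $\Lambda,p_1,\dots,p_j$, the mean of $|M_{j+1}|$ is $|\{n_j>0\}|\,b_j\ge d_j^3/(\alpha m_2)$. By Jensen's inequality, $e_j=\E[d_j\mid\Lambda]$ satisfies
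\[
e_{j+1}\le e_j-\frac{e_j^3}{\alpha m_2}.
\]
As long as $e_{j+1}>0$, this implies $e_{j+1}^{-2}\ge e_j^{-2}+2/(\alpha m_2)$. Hence $e_j\le\sqrt{\alpha m_2/(2j)}$. Lemma~\ref{lem:lattice} gives $\E m_2=\alpha+\alpha^2\le2\alpha$, so
\[
\E d_j\le\alpha/\sqrt j .
\]
This proves the first claim. Since $r_1^{-2}=3/2$ and $r_j^2/r_{j+1}^2=1+3/j$, summation by parts also gives
\begin{equation}\label{eq:amplitudes}
\E\sum_j|M_j|\log r_j^{-2}\le\alpha\log\tfrac32+\sum_j\frac3j\,\E d_j\le\bigl(\log\tfrac32+3\zeta(3/2)\bigr)\alpha\le8.3\alpha .
\end{equation}

Suppose $n_{j-1}(v)>0$. Then fewer than $n(v)$ columns of $V(v)$ have been selected before step $j$. Choose a unit vector $(a_\lambda)_{\lambda\in\Lambda_v}$ orthogonal to them, measurably in $v,\Lambda,p_1,\dots,p_{j-1}$. Put
\[
f_{j,v}(p)=\sum_{\lambda\in\Lambda_v}\overline{a_\lambda}\,e^{2\pi i[\lambda,p]} .
\]
The modulus of a determinant is the product of the distances of its columns from the spans of their predecessors. Therefore
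\begin{equation}\label{eq:distances}
|\det V(v)|\ge\prod_{j\in R(v)}r_j|f_{j,v}(p_j)| .
\end{equation}

The selected shifts are biased, because selection depends on $p_j$. We control the bias with Nazarov's form of Tur\'an's lemma \cite[Theorem 1.4]{Naz94}. It states that a trigonometric polynomial $f$ on $\R/\Z$ with at most $n$ terms satisfies
\[
\sum_k|\hat f(k)|\le(14/|E|)^{n-1}\sup_E|f|
\]
for each set $E$ of positive measure, whatever the frequencies are. Choose $w\in\Lambda$ so that the integers $[\lambda,w]$, $\lambda\in\Lambda_v$, are distinct. Apply the inequality to $s\mapsto f_{j,v}(p+sw)$ and average over $p$. For $n(v)\ge2$ this yields $|\{|f_{j,v}|\le t\}|\le14\,t^{1/(n(v)-1)}$. Consequently, for every $F\subseteq\TT$ of measure $b>0$,
\[
\int_F\log_+\frac1{|f_{j,v}|}\dd p\le(n(v)-1)\int_0^b\log\frac{14}s\dd s=(n(v)-1)\,b\log\frac{14e}b .
\]
This also holds when $n(v)=1$, since then $|f_{j,v}|=1$.

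Given the first $j-1$ steps, the event $v\in M_j$ says that $p_j$ lies in the set $F_{j-1}-v$, of measure $b_{j-1}$. Thus, conditionally on these steps,
\[
\E\Bigl[\one_{M_j}(v)\log_+\frac1{|f_{j,v}(p_j)|^2}\Bigr]\le\E\Bigl[\one_{M_j}(v)\,2(n(v)-1)\log\frac{14e}{b_{j-1}}\Bigr].
\]
Young's inequality $mt\le m\log m-m+e^t$, with $m=n-1$ and $t=\frac12\log\frac1b$, gives
\[
2(n-1)\log\frac{14e}b\le3.3(n-1)+4(n-1)\log n+4b^{-1/2}.
\]
Moreover $\sum_j\one_{M_j}\le n$, and $\sum_j|M_j|\,b_{j-1}^{-1/2}\le\int_{1-\alpha}^1b^{-1/2}\dd b\le2\alpha$, where terms with $|M_j|=0$ are omitted. Lemma~\ref{lem:lattice} now shows that
\[
\E\int_\TT\sum_{j\in R(v)}\log_+\frac1{|f_{j,v}(p_j)|^2}\dd v\le3.3\alpha^2+12\alpha+8\alpha\le23.3\alpha .
\]
Combine this with \eqref{eq:amplitudes} and \eqref{eq:distances}.
\end{proof}

The points assigned to $v$ also receive echoes from other scatterers. The next lemma shows that this interference does not lower the determinant bound.

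\begin{lemma}\label{lem:det}
Let $C$ be a step function such that $S=\{C>0\}$ has area $\alpha\le1$. For every orthogonal projection $P$ of finite rank,
\[
\II_P(C)\ge\Bigl(\int_S\log C\dd z-32\alpha\Bigr)\rank P .
\]
\end{lemma}
\begin{proof}
Let $X_J$ be the sum of the first $J$ terms of \eqref{eq:X}. Write $z=v+\lambda$ and use \eqref{eq:comm} and the two properties of $\Delta_\Lambda$. We find
\[
\int C(z)|\langle g,\pi(z)X_J\rangle|^2\dd z=\int_\TT\sum_{\lambda\in\Lambda_v}|(\Gamma Zg)(v,\lambda)|^2\dd v,
\]
where
\begin{equation}\label{eq:Gamma}
(\Gamma f)(v,\lambda)=\sqrt{C(v+\lambda)}\sum_{j=1}^Jr_je^{-2\pi i\theta_j}c_j(v)\,e^{2\pi i[\lambda,p_j]}f(v+p_j).
\end{equation}
The factors $c_j(v)$ are unimodular and do not depend on $\lambda$ or $\theta$. Hence $K_J=Z^*\Gamma^*\Gamma Z$ satisfies $PK_JP=K^P_{X_J,C}$. For fixed $\Lambda$ it is bounded, uniformly in $p$ and $\theta$.

Replacing $X_J$ by $\pi(z)X_J$ conjugates $K_J$ by $\pi(z)$ and preserves the conditional law. So $\E[\log(1+K_J)\mid\Lambda]$ commutes with all time-frequency shifts. By irreducibility it is a scalar $h_J(\Lambda)$. Jensen's inequality in an eigenbasis of $PK_JP$ gives $\LL(PK_JP)\ge\tr(P\log(1+K_J))$. Furthermore $\E\LL(PK_JP)\to\II_P(C)$ by \eqref{eq:lip} and \eqref{eq:rankone}, because $\E\|P\pi(z)(X-X_J)\|^2=\rank P\sum_{j>J}r_j^2$. Therefore
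\begin{equation}\label{eq:scalar}
\II_P(C)\ge\rank P\,\limsup_{J\to\infty}\E h_J .
\end{equation}

We evaluate $h_J$ on the unit vector $Z^{-1}1$. For served $v$ put
\[
D(v)=|\det V(v)|^2\prod_{\lambda\in\Lambda_v}C(v+\lambda),
\]
and let $G_J$ be the set of $v$ that are served by step $J$ and have $D(v)>1$. We claim that, for almost every $\Lambda$ and $p$,
\begin{equation}\label{eq:claim}
\E_\theta\langle\log(1+\Gamma^*\Gamma)1,1\rangle\ge\int_{G_J}\log D(v)\dd v .
\end{equation}

Almost surely, $\Z^J$ acts freely on $\TT$ through the translations $k\cdot p=\sum_jk_jp_j$. Let $\eps>0$. The Rokhlin lemma for $\Z^J$ \cite{KW72} provides an integer $L$ and a measurable $B\subset\TT$ with the following properties. The sets $B+k\cdot p$, $k\in\{0,\dots,L\}^J$, are disjoint, and those with $k\in\{0,\dots,L-1\}^J$ cover $\TT$ up to measure $\eps$. Let $G'$ be the part of $G_J$ that the latter sets cover.

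Delete from $\Gamma$ all rows $(v,\lambda)$ with $v\notin G'$. Since the logarithm is operator monotone, the left side of \eqref{eq:claim} does not increase. What remains is a direct integral, over $b\in B$, of finite matrices $\Gamma_b$ whose columns are indexed by the points $b+k\cdot p$. By \eqref{eq:Gamma}, the phases $\theta$ affect $\Gamma_b^*\Gamma_b$ only through conjugation by $\operatorname{diag}(e^{2\pi ik\cdot\theta})$. Averaging over $\theta$ removes the off-diagonal entries of $\log(1+\Gamma_b^*\Gamma_b)$. The left side of \eqref{eq:claim} is thus at least
\[
\int_B\log\det(1+\Gamma_b^*\Gamma_b)\dd b .
\]

By the Cauchy--Binet formula, $\det(1+\Gamma_b^*\Gamma_b)$ is at least the squared modulus of any minor of $\Gamma_b$. Take all the rows of $\Gamma_b$, together with the columns assigned to the points $v$ that occur in them. This minor is square. In its Laplace expansion along the groups of rows with a common $v$, a nonzero term distributes the columns so that each $v$ receives $n(v)$ columns of the form $v+p_j$. We show that the greedy assignment is the only such distribution.

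Compute the sum of $u-v$ over all pairs $(v,u)$ of a distribution in the coordinates $k\in\Z^J$. The result is determined by the rows and columns of the minor, and its $j$-th entry is the number of pairs with index $j$. So all distributions have the same number of pairs of each index. Suppose now that a distribution agrees with the greedy one at all indices below $j$, and that it contains $(v,v+p_j)$. Then $v$ has received fewer than $n(v)$ columns before step $j$, so $n_{j-1}(v)>0$. The column $v+p_j$ belongs to the minor, and its greedy index cannot be below $j$, so $v+p_j\in F_{j-1}$. Hence $v\in M_j$. Every pair of index $j$ is therefore a greedy pair, and since the counts are equal, the two distributions agree at index $j$. Uniqueness follows by induction.

The squared modulus of the minor is consequently the product of the numbers $D(v)$ over its points $v$. Integrating over $b$ gives the lower bound $\int_{G'}\log D$. As $\log D$ is bounded on $G_J$, letting $\eps\to0$ proves \eqref{eq:claim}.

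Finally, average \eqref{eq:claim} over $\Lambda$ and $p$. By monotone convergence and Lemma~\ref{lem:cost},
\[
\liminf_{J\to\infty}\E h_J\ge\E\int_\TT\log_+D\dd v\ge\int_S\log C\dd z-32\alpha .
\]
Together with \eqref{eq:scalar}, this proves the lemma.
\end{proof}

Weak targets and overspread targets are averages of strong targets of area at most one. This removes the restriction on the area.

\begin{lemma}\label{lem:all}
For every scattering function $C$ and every orthogonal projection $P$ of finite rank, $\II_P(C)\ge\Phi(\kappa C)\rank P$.
\end{lemma}
\begin{proof}
Both sides are continuous in $L^1$, so let $C=\sum_kh_k\one_{Q_k}$ be a step function. Put $s=\max(\ell,1/\kappa)$ and $t_k=\min(1,h_k/s)$, where $\ell$ is the level of $C$ in \eqref{eq:Phi}. Then $\sum_kt_k|Q_k|\le1$. For $u\in[0,1)$, let $Q_k(u)$ be the part of $Q_k$ where the delay coordinate, rescaled to $(0,1)$, lies in $(u,u+t_k)$ modulo $1$. The step functions
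\[
C_u=\sum_k\max(h_k,s)\one_{Q_k(u)}
\]
occupy an area of at most one, and their average over $u$ is $C$. Since $\II_P$ is concave and $e^{-32}=e\kappa$, Lemma~\ref{lem:det} gives
\[
\II_P(C)\ge\rank P\int\min(1,C/s)\log\bigl(e\kappa\max(C,s)\bigr)\dd z .
\]
Note that $\log(et)\ge\log(1+t)$ for $t\ge1$. If $s=\ell$, the integral is at least
\[
\int\min(1,C/\ell)\log\bigl(1+\kappa\max(C,\ell)\bigr)\dd z=\Phi(\kappa C).
\]
If $s=1/\kappa$, the integrand is $\kappa C$ where $C\le s$ and $\log(e\kappa C)$ elsewhere. The integral is then at least $\int\log(1+\kappa C)\ge\Phi(\kappa C)$.
\end{proof}

It remains to gate the signal in time and frequency and to remove the randomness.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound we use the orthonormal basis $g_a=\pi(a)\one_{[0,1)}$, $a\in\Z^2$, of $L^2(\R)$. Let $m=\lfloor\sqrt T\rfloor$. For $0\le k<m$, let $P_k$ project onto the span of the $g_a$ with
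\[
km\le a_1<(k+1)m-\lceil\sqrt m\,\rceil,\qquad 0\le a_2<\lfloor W\rfloor .
\]
These projections have a common rank $N_0$, and $mN_0/N\to1$. Their ranges are supported in subintervals of $[0,T]$ that are at least $\sqrt m$ apart. Put $P=\sum_kP_k$, and let $\Pi$ project onto the frequency band $[0,W]$. With independent copies $X^{(k)}$ of $X$, define
\[
\tilde x=\Pi\sum_kP_kX^{(k)} .
\]

Fix $C$. For each $z$, the quantity $|\langle\pi(z)g_a,g_{a'}\rangle|^2$ is a summable function of $a-a'$. Both sides of the index rectangle of $P_k$ tend to infinity, so $\|\pi(z)P_k-P_k\pi(z)\|_\HS^2=o(N_0)$. Similarly $\|(1-\Pi)P_k\|_\HS^2=o(N_0)$, because $|\hat g_a|^2$ is the translate by $a_2$ of a fixed integrable function. Neither norm depends on $k$. By \eqref{eq:white} and independence,
\[
\E\Bigl\|P\pi(z)\tilde x-\sum_kP_k\pi(z)X^{(k)}\Bigr\|^2=o(N),
\]
and the left side is $O(N)$ uniformly in $z$. By \eqref{eq:rankone}, Cauchy--Schwarz and dominated convergence,
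\begin{equation}\label{eq:gating}
\E\sum_k\bigl\|P_kK_{\tilde x,C}P_k-K^{P_k}_{X^{(k)},C}\bigr\|_1=o(N).
\end{equation}

Next, convolve $C$ in the variable $\gamma$ with the Fej\'er kernel whose Fourier transform is supported in $[-\sqrt m,\sqrt m\,]$. The result $C_m$ tends to $C$ in $L^1$. The integral kernel of $K_{\tilde x,C_m}$ is
\[
\int C_m(\tau,\gamma)e^{2\pi i\gamma(t-t')}\tilde x(t-\tau)\overline{\tilde x(t'-\tau)}\dd\tau\dd\gamma ,
\]
which vanishes for $|t-t'|\ge\sqrt m$. Hence $PK_{\tilde x,C_m}P$ is block diagonal. Two applications of \eqref{eq:lip} give
\begin{equation}\label{eq:blocks}
I(\tilde x,C)\ge\LL(PK_{\tilde x,C}P)\ge\sum_k\LL(P_kK_{\tilde x,C}P_k)-2\|C-C_m\|_1\|\tilde x\|^2 .
\end{equation}

The variables $Y_k=\LL(K^{P_k}_{X^{(k)},C})/N_0$ are independent and identically distributed. By Lemma~\ref{lem:all}, their mean is at least $\Phi(\kappa C)$. Since $\LL\le\tr$, each $Y_k$ is bounded by $\|C\|_1$ times an average of variables $|\langle\pi(z)X^{(k)},g_a\rangle|^2$. All of these have the law of the integrable variable $|\langle X,g_0\rangle|^2$. So the $Y_k$ are uniformly integrable, uniformly in $T$ and $W$. The same holds for the variables $\|P_kX^{(k)}\|^2/N_0$, which have mean one. The weak law of large numbers applies to both arrays. With \eqref{eq:gating} and \eqref{eq:blocks}, it shows that for each $\eps>0$,
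\[
I(\tilde x,C)\ge N(\Phi(\kappa C)-\eps)\quad\text{and}\quad\|\tilde x\|^2\le(1+\eps)N
\]
with probability tending to one. Let $x=\min(1,\sqrt N/\|\tilde x\|)\,\tilde x$, which lies in $\XX_{T,W}$. Concavity gives $I(t\tilde x,C)\ge t^2I(\tilde x,C)$ for $0\le t\le1$. Hence, for each $\eps>0$, the bound $I(x,C)\ge N(\Phi(\kappa C)-\eps)$ also holds with probability tending to one.

The law of $x$ does not depend on $C$. Let $C^{(1)},C^{(2)},\dots$ be dense in $L^1$ among scattering functions. There are thresholds $R_j\uparrow\infty$ such that, whenever $\min(T,W)\ge R_j$, some realization of $x$ satisfies
\[
I(x,C^{(l)})/N\ge\Phi(\kappa C^{(l)})-1/j\qquad\text{for all }l\le j .
\]
For $R_j\le\min(T,W)<R_{j+1}$ let $x_{T,W}$ be such a realization, and below $R_1$ let $x_{T,W}=0$. The lower bound then holds for every $C^{(l)}$. It extends to every $C$ because $I(x_{T,W},\cdot)/N$ and $\Phi$ are $1$-Lipschitz.
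\end{proof}

\section{Estimation of the target}\label{sec:estimation}
We now turn to Bello's question of when a random target can be measured. The waveforms in $\XX_{T,W}$ probe the time-varying transfer function
\[
\sigma(t,\omega)=\int\eta(\tau,\gamma)e^{2\pi i(\gamma t-\tau\omega)}\dd\tau\dd\gamma
\]
on the box $[0,T]\times[0,W]$. It is a stationary Gaussian field of variance $\|C\|_1$. Suppose that $\sqrt\rho\,x$ is transmitted and that $y$ is recorded on $[0,T]$. A receiver that knows $C$ can form the optimal estimator $\hat\sigma=\E[\sigma\mid y]$, which is linear in $y$. Its error per unit area is
\[
\err(x,C,\rho)=\frac1N\,\E\int_0^T\!\!\int_0^W|\sigma-\hat\sigma|^2\dd\omega\dd t .
\]
Let $C^*$ be the decreasing rearrangement of $C$ on $(0,\infty)$.

\begin{theorem}\label{thm:mse}
Let $C\in L^1(\R^2)$ be nonnegative, let $A=|\{C>0\}|$, and let $x_{T,W}$ be the waveforms of Theorem~\ref{thm:main}.
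\begin{enumerate}
\item[(a)] For every $\rho>0$,
\[
\liminf_{T,W\to\infty}\ \inf_{x\in\XX_{T,W}}\err(x,C,\rho)\ge\int_1^\infty C^*(s)\dd s .
\]
The right side is positive if $A>1$.
\item[(b)] If $A\le1$, then $\lim_{\rho\to\infty}\limsup_{T,W\to\infty}\err(x_{T,W},C,\rho)=0$.
\item[(c)] If $C$ is the indicator of a measurable set of finite area $A$, then for $\rho>1$,
\[
\limsup_{T,W\to\infty}\err(x_{T,W},C,\rho)\le(A-1)_++\frac{34\min(1,A)}{\log\rho}.
\]
\end{enumerate}
\end{theorem}

For an indicator, the bound in (a) equals $(A-1)_+$. The same waveforms therefore reach the optimal error floor for all flat targets, at a speed in $\rho$ that is bounded independently of shape.

\begin{proof}
We may assume $A>0$. Define $U\colon L^2(\R^2)\to L^2[0,T]$ by $Uf=\int\sqrt{C(z)}f(z)\chi\pi(z)x\dd z$, so that $UU^*=\chi K_{x,C}\chi$. Put
\[
Y=\rho U^*U(1+\rho U^*U)^{-1}.
\]
Let $\Theta$ be the Fourier projection on $L^2(\R^2)$ onto superpositions of the exponentials $e^{-2\pi i(\gamma t-\tau\omega)}$ with $(t,\omega)$ in the box. Multiplication by $h\in L^2$ satisfies $\|h\Theta\|_\HS^2=N\|h\|_2^2$. The field $\eta$ is $\sqrt C$ times a white noise whose covariance given $y$ is $1-Y$. Therefore
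\begin{equation}\label{eq:error}
N\err=\tr\bigl((1-Y)\sqrt C\,\Theta\sqrt C\bigr).
\end{equation}

(a) Apply Lemma~\ref{lem:dim} to a rectangle that carries all but $\eps$ of the mass of $C$. It shows that $UU^*$ is within $2\eps N(\|C\|_1+1)$, in trace norm, of a positive operator of rank at most $(1+\eps)N$. By \eqref{eq:lip}, $\tr Y\le(1+o(1))N$ uniformly in $x$. The operator $\sqrt C\Theta\sqrt C$ has the same nonzero eigenvalues as $\Theta C\Theta$, and $\Theta C\Theta\le s+\Theta(C-s)_+\Theta$ for $s\ge0$. Since $0\le Y\le1$,
\[
\tr\bigl(Y\sqrt C\Theta\sqrt C\bigr)\le s\tr Y+\tr\bigl(\sqrt C\Theta\sqrt C-s\bigr)_+\le s\tr Y+N\int(C-s)_+\dd z .
\]
Thus $\liminf\inf_x\err\ge\int\min(C,s)\dd z-s$. Take $s=C^*(1)$.

For (b) and (c), let $x=x_{T,W}$ and $S=\{C>0\}$, which now has finite area. Note that $Y=\one_SY\one_S$. We use an elementary form of the relation between information and estimation error \cite{GSV05}. For $t\ge0$ and $\rho>1$,
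\[
\log(1+\rho t)-\log(1+t)\le\frac{\rho t}{1+\rho t}\log\rho .
\]
Summing over the eigenvalues of $U^*U$ and using both bounds of Theorem~\ref{thm:main}, we get
\begin{equation}\label{eq:trY}
\liminf\frac{\tr Y}N\ge\frac{\Phi(\kappa\rho C)-\Phi(C)}{\log\rho}.
\end{equation}

Given $\eps>0$, choose $\varphi\in L^2(\R^2)$ with $\|\sqrt C-\varphi\|_2\le\eps$ and with spectrum in a square $[-R,R]^2$. Such a function is bounded. Let $\Theta'$ be the projection that belongs to the box enlarged by $R$ on every side. By \eqref{eq:band}, the function $\varphi(z)\langle g,\chi\pi(z)x\rangle$ lies in the range of $\Theta'$ for every $g$. Hence
\[
\tr\bigl(Y(1-\Theta')\bigr)\le\rho\|(1-\Theta')U^*\|_\HS^2\le\rho\eps^2N .
\]
Also $\tr(Y(\Theta'-\Theta))\le\tr(\one_S(\Theta'-\Theta)\one_S)=o(N)$. As $\eps$ is arbitrary, $\tr(Y\Theta)=\tr Y-o(N)$. With \eqref{eq:trY} this gives
\begin{equation}\label{eq:delta}
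\limsup\frac1N\tr\bigl((1-Y)\one_S\Theta\one_S\bigr)\le\delta(\rho):=A-\frac{\Phi(\kappa\rho C)-\Phi(C)}{\log\rho}.
\end{equation}
The same bound holds with $\Theta'$ in place of $\Theta$.

(b) If $A\le1$, then $\Phi(\kappa\rho C)=\int_S\log(1+\kappa\rho C)$, and Fatou's lemma shows that $\delta(\rho)\to0$. Since $\varphi\Theta=\Theta'\varphi\Theta$, equation \eqref{eq:error} gives
\[
\sqrt{N\err}=\|(1-Y)^{1/2}\sqrt C\,\Theta\|_\HS\le\|\varphi\|_\infty\|(1-Y)^{1/2}\one_S\Theta'\|_\HS+\eps\sqrt N .
\]
Thus $\limsup\sqrt\err\le\|\varphi\|_\infty\sqrt{\delta(\rho)}+\eps$. Let $\rho\to\infty$ and then $\eps\to0$.

(c) For $C=\one_S$, the left side of \eqref{eq:delta} is $\limsup\err$. With $a=\max(1,A)$ we have $\Phi(tC)=\min(1,A)\log(1+ta)$. Since $(1+\kappa\rho a)/(1+a)\ge\kappa\rho/2$,
\[
\delta(\rho)\le A-\min(1,A)\Bigl(1-\frac{\log(2/\kappa)}{\log\rho}\Bigr).
\]
The claim follows from $\log(2/\kappa)<34$.
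\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Gaussian WSSUS targets of finite power, and in the limit of long duration and large bandwidth, the classification by area proposed in \cite{OPZ11} holds quantitatively. The best information rate lies between $\Phi(\kappa C)$ and $\Phi(C)$, and one family of finite-energy waveforms achieves the lower value for all targets. When $C$ is known, these waveforms recover the target in mean square at high power if $A\le1$, and no waveforms do so if $A>1$.

The value $\kappa=e^{-33}$ shows that shape has a bounded effect, but it is far too small to serve as an engineering estimate. We do not know the best constant. Nor do we know whether white noise or an explicit waveform obeys a bound of the same kind, or whether the term $1/\log\rho$ in Theorem~\ref{thm:mse}(c) can be replaced by a negative power of $\rho$ uniformly over all shapes.

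\end{document}
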